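# The Price of Privacy in Market-Based Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market equilibrium divides fog resources fairly and efficiently, but its prices and bundles can expose a service's demand even when the computation is secure. We determine, up to logarithmic factors, the cost of preventing this exposure. Consider $K$ divisible resources and $N$ services with concave nondecreasing utilities and public budgets of at most one. We give a distributed algorithm that is $(\varepsilon,\delta)$-jointly differentially private, never exceeds a capacity, and with probability $1-\delta$ loses only $\tilde O(K/\varepsilon)$ in the Eisenberg–Gale objective. No large-supply assumption is needed. For unit budgets, $\varepsilon\le 1/24$ and inverse-polynomial $\delta\le1/(24N)$, we prove that the optimal loss is $\tilde\Theta(\min\{N,K/\varepsilon\})$. For concave valuations in $[0,1]$ and demands of at most a $1/b$ fraction of each resource, where $b\le N/2$, the optimal welfare loss in the same range is $\tilde\Theta(\min\{N,K/\varepsilon,\sqrt{KN/b}/\varepsilon\})$. This improves the known bound for jointly private packing by a factor of at least $\sqrt{N/b}$, up to logarithms. Finally, for homogeneous utilities with utility limits, a total budget of $\tilde O(K/\varepsilon)$ suffices at any fixed accuracy for a private mechanism that is exactly envy-free, nearly efficient, and approximately truthful.

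## I. Introduction

A fog platform divides the processors, memory and bandwidth of many small nodes among competing services. Nguyen, Le and Bhargava [1] model this task as a Fisher market with utility limits. They characterize its non-wasteful and frugal market equilibria (ME) by a convex program and prove that these equilibria are fair. They also observe that a service which learns a rival's utility can manipulate the market. They therefore compute the ME by a distributed method that reveals only sums of demands.

Hiding the messages does not hide what the outcome reveals. Suppose that one service reaches its utility limit at a node and its rivals share the remainder. The rivals can then recover its demand by subtraction. The standard guarantee against such inference is *joint differential privacy* (JDP) [2]. It requires that the public messages and the bundles of all other services, taken together, be insensitive to any one service's data. An exact ME cannot meet this requirement, and the question is how much must be given up.

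Existing JDP algorithms do not settle the question. The private auction of Hsu et al. [3] needs gross substitutes, whereas the resources of a fog node are complements. The packing algorithm of Huang and Zhu [5] allows complements, but its guarantee is nontrivial only if each agent demands at most about an $\varepsilon/\sqrt K$ fraction of every resource. If each service uses one node with a fixed number of resource types, this restriction leaves most capacity idle unless $N$ is of order $K^{3/2}/\varepsilon$.

We show that the true threshold is $K/\varepsilon$, up to logarithmic factors. The reason is the budget constraint. A service may demand large quantities of many resources, but its vector of *payments* has bounded sum, so noise should be added in units of money. The difficulty is that a little noise in money is a large error in the quantity of a cheap resource, and overselling one cheap resource can hurt every service. Our contributions are as follows.

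- *Centralized solution.* For homogeneous utilities with limits, one randomly drawn price vector, with a slight volume surcharge, nearly clears every resource once the total budget is $\tilde O(K/\varepsilon)$ at fixed accuracy. The prices are $(\varepsilon,0)$-private. The mechanism is envy-free and approximately truthful (Theorems 3.1 and 3.2).
- *Decentralized algorithm.* Our main result is a noisy price adjustment that loses $\tilde O(K/\varepsilon)$ for all concave nondecreasing utilities (Theorem 4.3). It also improves the bound of [5], and it extends private allocation with polylogarithmic supply to arbitrary valuations, a direction left open in [3].
- *Performance limits.* We prove lower bounds that match Theorem 4.3 up to logarithmic factors, for small $\varepsilon$ and inverse-polynomial $\delta$ (Theorem 5.1).

Section II states the model. Sections III and IV present the two solutions, and Section V gives the lower bounds. Section VI discusses earlier work, and Section VII concludes.

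## II. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ services and $K$ divisible goods of unit capacity. A fog network with $M$ nodes and $R$ resource types has $K=MR$. An allocation $X=(x_1,\dots,x_N)$ of bundles $x_i\in\mathbb R_+^K$ is *feasible* if $\sum_i x_{i,k}\le1$ for every good $k$.

Service $i$ has a public budget $B_i\in(0,1]$. We write $B=\sum_iB_i$ and $\sigma_i=B_i/B$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in the parameters, including $1/\delta$.

### B. Service Utility Model

**Market model.** Service $i$ has a private utility $u_i:\mathbb R_+^K\to\mathbb R_+$ that is continuous, concave and nondecreasing, with $u_i(0)=0<u_i(\mathbf 1)$. Put $f_i=B_i\ln u_i$.

We call $u_i$ *capped homogeneous* if it is the minimum of a constant $D_i\in(0,\infty]$ and a function that is homogeneous of degree one. The fog utilities of [1] have this form:
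$$u_i(x)=\min\Big\{\sum_{j\in\mathcal A_i}\ \min_{r:\,a_{i,j,r}>0}\frac{x_{j,r}}{a_{i,j,r}},\ D_i\Big\}.\tag{1}$$
Here $\mathcal A_i$ is the set of acceptable nodes, and $a_{i,j,r}$ is the amount of resource $r$ that one request needs at node $j$.

**Valuation model.** All budgets equal one, and $b$ is a public integer with $1\le b\le N/2$. Service $i$ has a private continuous concave valuation $f_i:[0,1/b]^K\to[0,1]$ with $f_i(0)=0$. This covers fractional packing with supply $b$.

In both models, let $W(X)=\sum_if_i(x_i)$ and let $X^*$ be a feasible maximizer. The *loss* of $X$ is $W(X^*)-W(X)$. In the market model, $W$ is the Eisenberg–Gale objective, and a loss of $\Lambda$ means that the budget-weighted geometric mean of the utilities is $e^{-\Lambda/B}$ times its optimum. For utilities (1), the optimal utilities are those of the non-wasteful and frugal ME [1, Theorem 3.4].

In both models, concavity gives
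$$f_i(x/\lambda)\ge f_i(x)-B_i\ln\lambda\qquad(\lambda\ge1).\tag{2}$$
At positive prices $p$, the *demand* of service $i$ is the maximizer of $f_i(x)-p\cdot x$ of least Euclidean norm. Comparing it with $x/\lambda$ and letting $\lambda\downarrow1$ shows that
$$p\cdot x\le B_i.\tag{3}$$

### C. Private Resource Allocation Problem

Two inputs are *$i$-neighbors* if they differ only in the private function of service $i$. A random output $Y$ is *$(\varepsilon,\delta)$-private* if, for all $i$, all $i$-neighbors and all events $S$, the corresponding outputs satisfy
$$\Pr[Y\in S]\le e^\varepsilon\Pr[Y'\in S]+\delta.\tag{4}$$

**Definition 2.1** [2]. A *mechanism* publishes a transcript and always outputs a feasible allocation. It is *$(\varepsilon,\delta)$-JDP* if, for all $i$ and all $i$-neighbors, (4) holds when $Y$ consists of the transcript and all bundles other than $x_i$.

**Problem Statement:** Find the smallest loss that an $(\varepsilon,\delta)$-JDP mechanism can guarantee with high probability on every input.

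We use the billboard lemma of [3], with a cancellation step added.

**Lemma 2.2.** *Suppose that a transcript is $(\varepsilon,\delta_1)$-private, and that each bundle is computed from the transcript, its owner's data and independent coins. Suppose that on every input the bundles are feasible with probability at least $1-\delta_0$. Replacing all bundles by zero when they are infeasible gives an $(\varepsilon,\delta_1+4\delta_0)$-JDP mechanism.*

*Proof.* Before cancellation, the bundles other than $x_i$ are the same randomized function of the transcript on two $i$-neighbors. Hence (4) holds with $\delta_1$. Cancellation changes each probability by at most $\delta_0$, and $1+e^\varepsilon\le4$. ∎

Both algorithms below end with this cancellation step.

## III. Centralized Solution Approach

### A. A Posted-Price Mechanism

In this section, utilities are capped homogeneous. A tiny change in linear prices can move many services from one node to another, so we make the tariff slightly convex. Fix $\alpha\in(0,1/10]$ and put
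$$\ell=\ln\frac{2K}{\alpha},\qquad q=1+\frac{\alpha}{\ell},\qquad \varphi_i(t)=\sigma_i\Big(\frac t{\sigma_i}\Big)^q,\qquad c_i(p,x)=\sum_kp_k\varphi_i(x_k).$$
A bundle $x$ is *affordable* if $c_i(p,x)\le B_i$. Define
$$G_i(p)=\max_{x\ge0}\{qf_i(x)-c_i(p,x)\},\qquad F(p)=e^{-5\alpha}\sum_kp_k+\sum_iG_i(p).$$
The maximizer $x_i(p)$ is unique by strict concavity. Appendix B shows that it is the cheapest of the service's favorite affordable bundles.

**Algorithm 1: Private Posted Prices**

1. Draw $p\in\mathcal P=[\alpha B/K,\,2B]^K$ so that $(\ln p_k)_k$ has density proportional to $\exp(-\varepsilon F(p)/(2\ell))$.
2. Publish $p$ and give $x_i(p)$ to each service $i$.

Step 1 is the exponential mechanism of McSherry and Talwar [7]. Its usual analysis bounds only $F(p)-\min F$. We need a separate bound on the excess demand for each good.

**Theorem 3.1.** *Suppose that utilities are capped homogeneous and*
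$$B\ge\frac{8K\ell^2\ln(8K/\delta)}{\varepsilon\alpha^4}.\tag{5}$$
*Then the prices are $(\varepsilon,0)$-private and Algorithm 1 is $(\varepsilon,\delta)$-JDP. With probability at least $1-\delta/4$, no cancellation occurs, the loss is at most $15\alpha B$, and every good priced at $2\alpha B/K$ or more has utilization at least $e^{-8\alpha}$.*

*Proof.* See Appendix A. ∎

### B. Fairness and Incentive Properties

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, Algorithm 1 has the following properties.*

1. *Envy-freeness: in every outcome, $u_i(x_i)\ge u_i\big((B_i/B_{i'})x_{i'}\big)$ for all $i,i'$.*
2. *Approximate sharing incentive and proportionality: with probability at least $1-\delta/4$, every service has $u_i(x_i)\ge e^{-9\alpha}u_i(\sigma_i\mathbf 1)\ge e^{-9\alpha}\sigma_iu_i(\mathbf 1)$.*
3. *Approximate truthfulness: whatever the others report, a truthful report yields at least $e^{-\varepsilon}(1-K\delta/\alpha)$ times the expected utility of any other report.*

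*Proof.* See Appendix B. ∎

**Remark 1:** Property 3 holds even for a service that already knows all its rivals' utilities. It gives a precise form to the suggestion in [1] that privacy limits manipulation.

## IV. Decentralized Solution

Condition (5) has a nearly optimal dependence on $K$ and $\varepsilon$, but a poor dependence on the accuracy. We now obtain a nearly optimal loss in both models.

### A. Noisy Price Adjustment with a Reserve

The platform releases each good in $T$ equal installments. It keeps a noisy estimate $y_k$ of the unsold stock and charges more when this stock is low. The noise is proportional to $y_k$, so the largest errors occur when the good is cheapest.

To cover those errors, the platform also keeps a reserve $m_k$ that is never sold. Whenever the stock exceeds the reserve, the two are averaged. The reserve is therefore at least as large as every past stock, and it grows only when the price is at a record low.

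The parameters are $\gamma\in\{1,2\}$ and $\alpha\in[32/N,1]$. Put
$$L=7\ln\frac{KN}{\delta},\qquad T=\Big\lceil\frac{64K}{\alpha^{\gamma+1}}\Big\rceil,\qquad \pi(y)=\frac BK\Big(\frac\alpha y\Big)^\gamma.$$

**Algorithm 2: Private Price Adjustment**

1. Set $y_k=m_k=\alpha$ for every $k$.
2. For $t=1,\dots,T$:
   - **Demand update.** Post $p_k^t=\pi(y_k)$. Each service computes its demand $x_i^t$. Let $z^t=\sum_ix_i^t$.
   - **Aggregation.** Publish $\tilde z_k^t=z_k^t-Ty_kg_k^t$, where the $g_k^t$ are independent centered Gaussians of variance $1/(128LT)$.
   - **Stock update.** Let $y_k'=y_k+(1-\tilde z_k^t)/T$. If some $y_k'\le0$, halt and allocate nothing.
   - **Reserve update.** If $y_k'\le m_k$, set $y_k=y_k'$. Otherwise set both $y_k$ and $m_k$ to $(y_k'+m_k)/2$.
3. Give service $i$ the bundle $x_i=\frac1{(1+2\alpha)T}\sum_tx_i^t$.

For $\gamma=1$, the noise has a fixed size when measured in money. The choice $\gamma=2$ also exploits the bound $1/b$ on individual demands.

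### B. Privacy and Efficiency

The next two lemmas use no concavity.

**Lemma 4.1.** *Let the demands be any nonnegative vectors, determined by the history, with $p^t\cdot z^t\le B$. With probability at least $1-\delta/(10N)$, the algorithm does not halt early, all stocks stay at most $2$, and*
$$\frac1T\sum_tz_k^t\le1+2\alpha\quad\text{for every }k,\tag{6}$$
$$U:=\frac1T\sum_{t,k}p_k^t(1-z_k^t)\le4\alpha B\ln\frac5\alpha-2\alpha B.\tag{7}$$

*Proof.* See Appendix C. ∎

**Lemma 4.2.** *Suppose that each demand depends only on its owner's data and the current prices, and costs at most one. The transcript is $(\varepsilon,\delta/2)$-private in each of the following cases:*

- *$\gamma=1$ and $\alpha\ge\alpha_1:=32LK/(\varepsilon B)$;*
- *$\gamma=2$, all demanded quantities are at most $1/b$, and $\alpha\ge\alpha_2:=(32L/\varepsilon)\sqrt{K/(bB)}$.*

*Proof.* See Appendix D. ∎

**Theorem 4.3.** *In both models, there is an $(\varepsilon,\delta)$-JDP mechanism whose loss on every input is, with probability at least $1-\delta$, at most*
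$$128\,L\ln N\cdot\frac K\varepsilon.$$
*In the valuation model, the same holds with $\sqrt{KN/b}$ in place of the factor $K$.*

*Proof.* Take $\gamma=1$ for the first bound and $\gamma=2$ for the second, and let $\alpha=\alpha_\gamma$. In both cases $\alpha\ge32/N$, and the claimed bound equals $4\alpha B\ln N$.

If $\alpha>1$, ignore the private data. In the market model, the allocation $x_i=\sigma_i\mathbf 1$ loses at most $B\sum_i\sigma_i\ln(1/\sigma_i)\le B\ln N$. In the valuation model, the empty allocation loses at most $N=B$.

If $\alpha\le1$, run Algorithm 2. By (3), Lemmas 4.1 and 4.2 apply. On the event of Lemma 4.1, the bundles are feasible by (6). Lemma 2.2 then gives JDP. In every round, optimality of the demands gives
$$\sum_if_i(x_i^t)-p^t\cdot z^t\ \ge\ \sum_i\big(f_i(x_i^*)-p^t\cdot x_i^*\big)\ \ge\ W(X^*)-\sum_kp_k^t.\tag{8}$$
Average over $t$ and apply concavity and (2). The loss is at most $U+B\ln(1+2\alpha)$. By (7), this is at most $4\alpha B\ln(5/\alpha)\le4\alpha B\ln N$. ∎

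**Remark 2:** In the market model, a small loss keeps most services near their optimal utilities. Put $\theta_i=u_i(x_i)/u_i(x_i^*)$. Optimality of $X^*$ along the segment toward $X$ gives $\sum_iB_i(\theta_i-1)\le0$. A loss of $\Lambda$ therefore implies $\sum_iB_i(\theta_i-1-\ln\theta_i)\le\Lambda$. For $0<\eta\le1$, the services with $|\theta_i-1|\ge\eta$ thus hold a total budget of at most $4\Lambda/\eta^2$.

**Remark 3:** The iterations need only sums, as in [1]. Given an ideal secure summation, each service can contribute a $1/N$ share of the noise variance. The platform then sees only $\tilde z^t$ during the iterations.

### C. Arbitrary Valuations of Indivisible Resources

**Corollary 4.4.** *Suppose that there are $K$ types of indivisible items, with any positive numbers of copies. Each service has an arbitrary valuation in $[0,1]$ on multisets of items, equal to zero on the empty set. For every $\eta\in(0,1)$, some $(\varepsilon,\delta)$-JDP mechanism has expected welfare at least*
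$$(1-\eta)\,\mathrm{OPT}-O\big(KL\ln N\,(\varepsilon^{-1}+\eta^{-2})\big).$$

*Proof.* Measure each quantity as a fraction of its supply, and let $B_i=1$. Let a demand maximize value minus price, with fixed tie-breaking. It costs at most one. Run Algorithm 2 with $\gamma=1$ and $\alpha=(LK/N)(32/\varepsilon+6/\eta^2)$. If $\alpha>1$, the empty allocation already suffices.

Replace step 3 as follows. Each service independently picks a uniformly random round and keeps that round's bundle with probability $(1-\eta)/(1+2\alpha)$.

On the event of Lemma 4.1, every price is at least $\pi(2)\ge3L/\eta^2$. Every demanded quantity is then at most $c=\eta^2/(3L)$, and every expected load is at most $1-\eta$. By Bernstein's inequality, a given good is oversold with probability at most $e^{-\eta^2/(3c)}=e^{-L}$. The total failure probability is at most $\delta/(5N)$, so Lemmas 2.2 and 4.2 give JDP.

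By (7) and (8), the expected welfare before cancellation is, on that event, at least $(1-\eta)\mathrm{OPT}-4\alpha N\ln N$. Failures cost at most $\delta/5$ in expectation. ∎

With $s$ copies of each item, $\mathrm{OPT}\le sK$. Hence a supply of $s=\tilde O(1/(\eta\varepsilon)+1/\eta^3)$ suffices for a loss of $O(\eta)$ per item.

## V. Performance Limits

The following bounds apply to every mechanism, whether or not it uses prices.

**Theorem 5.1.** *Let $\varepsilon\le1/24$ and $\delta\le1/(24N)$, and let all budgets equal one. Suppose that an $(\varepsilon,\delta)$-JDP mechanism has loss at most $\Lambda$ with probability at least $23/24$ on every input.*

1. *In the market model, $\Lambda=\Omega(\min\{N,K/\varepsilon\})$, even if all utilities have the form (1).*
2. *In the valuation model, $\Lambda=\Omega\big(\min\{N,\ K/\varepsilon,\ \sqrt{KN/b}/\varepsilon\}\big)$.*

*Proof.* See Appendix E. ∎

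The data-independent allocations in the proof of Theorem 4.3 lose $O(N\log N)$. Thus, if also $\delta\ge N^{-O(1)}$, both lower bounds are attained within a factor $O(\log N\log(KN))$. In this range, approaching the equilibrium Nash welfare requires $N\gg K/\varepsilon$, and exceeding $K/\varepsilon$ by a polylogarithmic factor suffices.

## VI. Related Work

JDP was introduced by Kearns et al. [2]. Hsu et al. [3] give private auctions for gross substitutes with polylogarithmic supply and ask about more general valuations. Corollary 4.4 covers arbitrary bounded valuations.

Hsu, Huang, Roth and Wu [4] solve separable convex programs by noisy dual updates, allowing bounded constraint violations. The closest work to Theorem 4.3 is that of Huang and Zhu [5], [6]. For packing, they obtain loss $\alpha N$ from supply $b=\tilde O(\sqrt K/(\alpha\varepsilon))$, which is a loss of $\tilde O(N\sqrt K/(b\varepsilon))$. They also show that this supply is necessary in the worst case. Our bound agrees with theirs when $b$ is proportional to $N$, and is smaller by a factor of at least $\sqrt{N/b}$ in general, up to logarithms. Chen and Chua [12] analyze noisy dual mirror descent with capacities proportional to the number of agents and give a lower bound linear in the number of constraints in their model.

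Algorithm 2 belongs to this family of noisy dual methods. Pricing by the reciprocal of the slack is familiar from the logarithmic potential of Grigoriadis and Khachiyan [9]. The reserve resembles a drawdown constraint in portfolio theory [15]. What removes the supply assumption here is the combination of price-dependent noise with that reserve.

The link between privacy and approximate truthfulness is due to [7]. Our lower bounds use the fingerprinting method [10], [11] and the idea, from [3] and [5], of reading private data off other agents' bundles. Limits on private exchange and private fair division of indivisible goods appear in [13] and [14].

## VII. Conclusion

Protecting every service against all the others costs about $1/\varepsilon$ budgets per resource in the worst case, up to logarithmic factors. Complementarity and utility limits do not increase this cost. Two questions remain open. We have not shown that Algorithm 2 is envy-free or approximately truthful, and Algorithm 1 has those properties only with a weaker dependence on the accuracy. We also do not know whether a loss of $\tilde O(K/\varepsilon)$ is possible with an $(\varepsilon,0)$-private transcript.

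## Appendix

### A. Proof of Theorem 3.1

*Preliminaries.* For $\lambda\ge1$, multiplying a bundle by $\lambda^{-1/q}$ divides its cost by $\lambda$ and lowers $qf_i$ by at most $B_i\ln\lambda$. Hence, arguing as for (3),
$$c_i(p,x_i(p))\le B_i,\qquad G_i(\lambda p)\ge G_i(p)-B_i\ln\lambda.\tag{9}$$
Since $(K/\alpha)^{q-1}\le e^\alpha$, we also have
$$t\le e^\alpha\varphi_i(t)+\alpha\sigma_i\quad(t\ge0),\qquad \varphi_i(t)\le e^\alpha t\quad(0\le t\le\sigma_iK/\alpha).\tag{10}$$
For $p\in\mathcal P$, every bundle with $c_i(p,x)\le B_i$ or $p\cdot x\le B_i$ has all coordinates at most $\sigma_iK/\alpha$. Put $Z_k(p)=\sum_i\varphi_i(x_{i,k}(p))$. By (9), $p\cdot Z(p)\le B$.

*Privacy.* The function $G_i$ is nonincreasing, so by (9) it varies by at most $\ell$ on $\mathcal P$. For neighboring inputs, $F-F'$ therefore varies by at most $2\ell$. The two normalized densities differ by a factor of at most $e^\varepsilon$.

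*Changing one price.* Let $p,p'$ differ only in coordinate $k$, and write $x=x_i(p)$ and $x'=x_i(p')$. The gradient of the cost at a maximizer is a supergradient of $qf_i$ there. Adding the two supergradient inequalities gives
$$\sum_{l}\big(p'_l(x'_l)^{q-1}-p_lx_l^{q-1}\big)(x'_l-x_l)\le0.$$
The terms with $l\ne k$ are nonnegative, so the $k$th term is nonpositive.

Put $\tau=\alpha^2/(2\ell)$ and suppose that $p_k'=e^\tau p_k$. Then either $x_k'\ge x_k$ or $e^\tau(x_k')^{q-1}\ge x_k^{q-1}$. Since $\tau q/(q-1)\le\alpha$, summing over the services gives
$$Z_k(p')\ge e^{-\alpha}Z_k(p).\tag{11}$$
For a change of $p_k$ in either direction, using $x_i(p')$ as a candidate in the definition of $G_i(p)$ gives
$$F(p')-F(p)\le(p_k'-p_k)\big(e^{-5\alpha}-Z_k(p')\big).\tag{12}$$

*Clearing each good.* Consider two bad events.

- $Z_k(p)>e^{-3\alpha}$. Then $p_k\le e^{3\alpha}B$, so multiplying $p_k$ by $e^\tau$ gives a point $p'\in\mathcal P$. By (11), $Z_k(p')\ge e^{-4\alpha}$.
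- $Z_k(p)<e^{-7\alpha}$ and $p_k\ge2\alpha B/K$. Multiplying $p_k$ by $e^{-\tau}$ gives a point $p'\in\mathcal P$. By (11) with the roles exchanged, $Z_k(p')\le e^{-6\alpha}$.

In both cases, (12) yields
$$F(p)-F(p')\ge\frac{\alpha B}{K}\,\tau\,\alpha e^{-6\alpha}\ge\frac{\alpha^4B}{4K\ell}.$$
Each map $p\mapsto p'$ is a translation in logarithmic coordinates. It sends its bad event into $\mathcal P$ and multiplies the density by at least $\exp(\varepsilon\alpha^4B/(8K\ell^2))\ge8K/\delta$. Each bad event therefore has probability at most $\delta/(8K)$. With probability at least $1-\delta/4$, none of the $2K$ bad events occurs.

*Consequences.* Assume that none occurs. By (10),
$$\sum_ix_{i,k}\le e^{-2\alpha}+\alpha\le1,$$
so the bundles are feasible. Lemma 2.2 now gives JDP. Also $\sum_ix_{i,k}\ge e^{-\alpha}Z_k$, which gives the utilization claim. Moreover,
$$\sum_kp_k\le e^{7\alpha}\,p\cdot Z+2\alpha B\le e^{9\alpha}B.\tag{13}$$

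Let $x_i^\circ$ be the demand at the linear prices $p$. By the optimality of $x_i$ and of $x_i^\circ$, together with (3) and (10),
$$f_i(x_i)-\tfrac1qc_i(p,x_i)\ge f_i(x_i^\circ)-e^\alpha p\cdot x_i^\circ\ge f_i(x_i^*)-p\cdot x_i^*-(e^\alpha-1)B_i.$$
Sum over $i$ and use (13). For $\alpha\le1/10$, the loss is at most
$$\big(e^{7\alpha}-1/q+2\alpha+e^\alpha-1\big)B\le15\alpha B.\qquad∎$$

### B. Proof of Theorem 3.2

We first show that $x=x_i(p)$ is a favorite affordable bundle. This is clear if $u_i(x)=D_i$. Otherwise $u_i(\lambda x)=\lambda u_i(x)$ for $\lambda$ near one, and optimality in $\lambda$ gives $c_i(p,x)=B_i$. An affordable bundle of higher utility would then have a higher objective in the definition of $G_i$, which is impossible. A cheaper bundle of equal utility is excluded for the same reason.

*Envy-freeness.* The bundle $(B_i/B_{i'})x_{i'}$ costs service $i$ exactly $(B_i/B_{i'})c_{i'}(p,x_{i'})\le B_i$, so it is affordable. After a cancellation, all bundles are zero.

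*Sharing incentive and proportionality.* When no bad event occurs, (13) shows that $e^{-9\alpha}\sigma_i\mathbf 1$ is affordable. Both inequalities follow by concavity.

*Truthfulness.* Let $V(p)$ be the largest true utility of an affordable bundle. Let $\bar V$ be its mean when service $i$ reports truthfully. Every report produces an affordable bundle, so the privacy of the prices bounds its expected utility by $e^\varepsilon\bar V$.

Scaling bundles shows that $\max_{\mathcal P}V\le(2K/\alpha)\min_{\mathcal P}V$. A truthful report therefore yields at least
$$\bar V-(\delta/4)\max_{\mathcal P}V\ge(1-K\delta/\alpha)\bar V.\qquad∎$$

### C. Proof of Lemma 4.1

Write $y_k^t,m_k^t$ for the values at the start of round $t$. We omit $k$ when discussing one good.

*Step 1: Noise bounds.* Suppose that coefficients $c_k^t$ are fixed before the noise of round $t$ is drawn, and that $\sum_{t,k}(c_k^t)^2\le C^2T$ always. The Gaussian moment generating function gives
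$$\Pr\Big[\sum_{t,k}c_k^tg_k^t>C/8\Big]\le e^{-L}.\tag{14}$$
Call the numbers $\alpha,2\alpha,4\alpha,\dots$ that are smaller than $4$ *levels*. We require the following for every good, round $t$ and level $\lambda$:
$$|g^t|\le\frac1{8\sqrt T},\qquad\Big|\sum_{s\le t}g^s\Big|\le\frac18,\qquad\Big|\sum_{s\le t}y^sg^s\,\mathbb 1[y^s\le\lambda]\Big|\le\frac\lambda8.\tag{15}$$
We also require
$$-\sum_{t,k}y_k^tp_k^tg_k^t\,\mathbb 1[p_k^t\le4B]\le\frac{\alpha B}4.\tag{16}$$
Coefficients after an early halt are taken to be zero.

For either value of $\gamma$, $p\le4B$ implies $(yp)^2\le4\alpha^2B^2/K$. Thus (14) applies to the four conditions with $C=1/\sqrt T$, $1$, $\lambda$ and $2\alpha B$, respectively. There are at most $3+\log_2(1/\alpha)\le T-3$ levels, and $T\le65K/\alpha^3\le KN^3/500$. The probability that any condition fails is at most $2KT^2e^{-L}\le\delta/(10N)$. From now on, assume (15) and (16).

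*Step 2: Invariants.* Averaging preserves the sum of stock and reserve. Hence
$$y^{t+1}+m^{t+1}=2\alpha+\frac1T\sum_{s\le t}(1-z^s)+S^t,\qquad S^t=\sum_{s\le t}y^sg^s.\tag{17}$$
The reserve is nondecreasing and at least $\alpha$. We prove by induction that, for all goods,
$$0<y^t\le m^t\le2,\qquad p^t\le4B.\tag{18}$$
This holds for $t=1$. Assume it through round $t$.

Put $h^t=(1-z^t)/(Ty^t)$, so that $y'=y^t(1+h^t+g^t)$. We have $|p^t-p^tz^t|\le4B$ and $y^tp^t\ge\alpha^\gamma B/(2K)$. Therefore
$$|h^t|\le\frac{8K}{T\alpha^\gamma}\le\frac\alpha8,\qquad|h^t+g^t|\le\frac14.\tag{19}$$
The algorithm thus does not halt, and $0<y^{t+1}\le m^{t+1}$.

Let $\lambda$ be the smallest level that is at least $m^t$. Then $\lambda<2m^t$, and all stocks through round $t$ are at most $\lambda$. By (15),
$$|S^t|\le m^t/4.\tag{20}$$
If the reserve changes in round $t$, then (17) gives $2m^{t+1}\le2+1+\tfrac12$. So $m^{t+1}\le2$ in every case.

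It remains to bound the price. Suppose that $p^{t+1}>B$, and let $t_0\le t$ be the last round with $p^{t_0}\le B$. Such a round exists because $p^1=B/K$. For $t_0\le s\le t$ we have $p^{s+1}>B$, so $y^{s+1}<\alpha$ and no averaging occurs. For $t_0<s\le t$ we have $z^s\le B/p^s<1$, so $h^s>0$. Using (15), (19) and $\ln(1+g)\ge g-g^2$, we obtain
$$y^{t+1}\ge\tfrac34\,y^{t_0}\prod_{t_0<s\le t}(1+g^s)\ge\tfrac34e^{-1/4-1/64}\,y^{t_0}\ge\tfrac12y^{t_0}.$$
Hence $p^{t+1}\le2^\gamma B\le4B$, which completes the induction.

*Step 3: Capacity.* By (17) and (20),
$$\frac1T\sum_tz^t=1+2\alpha+S^T-y^{T+1}-m^{T+1}\le1+2\alpha.$$
This is (6).

*Step 4: Unsold value.* Let $\Pi$ be a primitive of $\pi$. It is increasing and concave, so averaging cannot decrease $\Pi(y)+\Pi(m)$. For $|w|\le1/4$ and either value of $\gamma$,
$$\Pi(y(1+w))-\Pi(y)\ge y\pi(y)\frac w{1+w}\ge y\pi(y)\big(w-\tfrac43w^2\big).$$
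Apply this with $w=h+g$, and sum over all rounds and goods. Since $\pi(y)\le\alpha B/(Ky)$ for $y\ge\alpha$, telescoping and (18) give
$$\sum yp\,(h+g)-\frac83\sum yp\,(h^2+g^2)\le2K\big(\Pi(2)-\Pi(\alpha)\big)\le2\alpha B\ln\frac2\alpha.\tag{21}$$

We have $\sum yph=U$. By (16) and (18), $-\sum ypg\le\alpha B/4$. Also $\frac1T\sum pz\le B$, and hence $\frac1T\sum p\le U+B$. By (19),
$$\sum yph^2\le\frac\alpha{8T}\sum(p+pz)\le\frac\alpha8(U+2B).$$
Considering $y\le\alpha$ and $y\ge\alpha$ separately shows that $yp\le\alpha(B/K+p)$. By (15),
$$\sum ypg^2\le\frac\alpha{64}(U+2B).$$
Substituting into (21) gives
$$U\le\alpha B\Big(2\ln\frac2\alpha+1\Big)+\frac{3\alpha}8U.$$
Since $\alpha\le1$, it follows that $U\le\frac85\alpha B(2\ln(2/\alpha)+1)$. This implies (7), because $4\ln(5/2)>3.6$. ∎

### D. Proof of Lemma 4.2

We use the following consequence of [8]. Consider $T$ adaptively chosen vector queries, each of Euclidean sensitivity at most $\Delta$, answered with independent Gaussian noise of variance $v$ per coordinate. With $\rho=T\Delta^2/(2v)$, the answers are $(\rho+2\sqrt{\rho L},\,e^{-L})$-private.

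The stocks are determined by the earlier answers. Publishing $\tilde z^t$ is therefore equivalent to answering the query $(z_k^t/y_k)_k$ with variance $v=T/(128L)$. Let $x$ be one service's demand. For $\gamma=1$,
$$\Big(\sum_k\frac{x_k^2}{y_k^2}\Big)^{1/2}\le\sum_k\frac{x_k}{y_k}=\frac{K}{\alpha B}\,p\cdot x\le\frac\varepsilon{32L}.$$
For $\gamma=2$,
$$\sum_k\frac{x_k^2}{y_k^2}=\frac K{\alpha^2B}\sum_kp_kx_k^2\le\frac K{\alpha^2Bb}\le\Big(\frac\varepsilon{32L}\Big)^2.$$
Demands are nonnegative, so we may take $\Delta^2=2(\varepsilon/(32L))^2$. Then $\rho=\varepsilon^2/(8L)$, and $\rho+2\sqrt{\rho L}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. Finally, $e^{-L}\le\delta/2$. ∎

### E. Proof of Theorem 5.1

We first recall the fingerprinting argument of [10], [11], with a proof for the constants used here.

**Claim.** *Let $n\le\sqrt d/(24\varepsilon)$ and $n\delta\le1/48$. Draw $\theta$ uniformly from $[0,1]^d$. Given $\theta$, draw rows $\xi_1,\dots,\xi_n\in\{0,1\}^d$ with independent entries of means $\theta_k$, and let $\bar\xi$ be their average. Every estimator $\hat\xi\in[0,1]^d$ that is $(\varepsilon,\delta)$-private in the rows satisfies $\mathbb E\|\hat\xi-\bar\xi\|_1\ge d/12$.*

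*Proof.* Let $\psi(\theta_k)=\mathbb E[\hat\xi_k\mid\theta_k]$, which is a polynomial. Differentiating the Bernoulli likelihood gives
$$\theta_k(1-\theta_k)\psi'(\theta_k)=\mathbb E\Big[\hat\xi_k\sum_i(\xi_{i,k}-\theta_k)\,\Big|\,\theta_k\Big].$$
Integrating by parts, and using $\mathbb E[(2\theta_k-1)\bar\xi_k]=1/6$, we get
$$\mathbb E\Big[\hat\xi_k\sum_i(\xi_{i,k}-\theta_k)\Big]=\mathbb E[(2\theta_k-1)\hat\xi_k]\ge\frac16-\mathbb E|\hat\xi_k-\bar\xi_k|.$$

Put $A_i=\hat\xi\cdot(\xi_i-\theta)$. Define $A_i'$ in the same way, but run the estimator with row $i$ replaced by a fresh sample. Then $\mathbb EA_i'=0$ and $\mathbb E|A_i'|\le\sqrt d/2$. Both variables lie in $[-d,d]$. Applying (4) to their positive and negative parts gives
$$\mathbb EA_i\le(e^\varepsilon-e^{-\varepsilon})\sqrt d/4+2d\delta\le\varepsilon\sqrt d+2d\delta.$$
Thus $d/6-\mathbb E\|\hat\xi-\bar\xi\|_1\le\sum_i\mathbb EA_i\le d/12$. ∎

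*The instances.* In the market model, put $b=d=1$. In both models, let $J=\min\{K,\lfloor N/(2b)\rfloor\}$. In the valuation model, put $d=\lfloor K/J\rfloor$. Let
$$n=\min\big\{\lfloor N/(2J)\rfloor,\ \lfloor\sqrt d/(24\varepsilon)\rfloor\big\}\ge1.$$
Form $J$ disjoint blocks of $d$ goods. Each block has $n$ *sensitive* services, whose rows are drawn as in the Claim, independently across blocks. The remaining services are *observers* with fixed utilities. Divide them so that each block has at least $\lfloor N/(2J)\rfloor\ge\max\{n,b\}$ observers. Every service values only the goods of its block.

Fix a block with $s$ observers. By JDP, any function of their bundles is $(\varepsilon,\delta)$-private in the block's rows. We compare the mechanism's output with a feasible reference allocation.

*Market model.* An observer has utility $x$, its quantity of the block's good. Sensitive service $i$ has utility $\min\{x,D_i\}$, where $D_i=(1+\xi_i)/(6s)$. The reference allocation meets these limits and divides the remainder $Q^\circ=1-\sum_iD_i\in[2/3,1]$ equally among the observers.

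Suppose that the observers actually receive a total of $Q=Q^\circ+\zeta$. By concavity, their contribution to $W$ exceeds its reference value by at most $s\zeta/Q^\circ$. The sensitive services fall short of their limits by at least $\zeta^+=\max\{\zeta,0\}$ in total. Since $1/D_i\ge3s$, this costs at least $3s\zeta^+$. Relative to the reference, the block loses at least
$$3s\zeta^+-s\zeta/Q^\circ\ge s|\zeta|.$$
Let $\hat\xi$ be $6s(1-Q)/n-1$, clipped to $[0,1]$. Then $|\hat\xi-\bar\xi|\le6s|\zeta|/n$, so the block loses at least $\frac n6|\hat\xi-\bar\xi|$.

*Valuation model.* An observer has value $\frac1{2d}\sum_k\min\{1,sx_k\}$, where the sum is over the block. Sensitive service $i$ has value $\min\{1,\ s\min_{k:\xi_{i,k}=1}x_k\}$, or zero if its row is zero.

Let $Q_k$ be the sum of $\min\{1,sx_k\}$ over the observers. The reference allocation fully serves the nonzero rows and divides the rest equally, which gives $Q_k^\circ=s-n\bar\xi_k$. Let $E$ be the total shortfall in value of the nonzero rows in the output, and put $\zeta_k=Q_k-Q_k^\circ$. Feasibility gives $\zeta_k\le E$, and hence $|\zeta_k|\le2E-\zeta_k$. Relative to the reference, the block loses
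$$E-\frac1{2d}\sum_k\zeta_k\ge\frac1{2d}\sum_k|\zeta_k|\ge\frac n{2d}\|\hat\xi-\bar\xi\|_1,$$
where $\hat\xi_k$ is $(s-Q_k)/n$ clipped to $[0,1]$.

*Conclusion.* Let $H\le Jd$ be the sum of $\|\hat\xi-\bar\xi\|_1$ over the blocks. In both models, the loss is at least $nH/(6d)$. The Claim and the assumed guarantee give
$$\frac{Jd}{12}\le\mathbb EH\le\frac{6d\Lambda}n+\frac{Jd}{24}.$$
Therefore
$$\Lambda\ge\frac{Jn}{144}\ge\frac1{144}\min\Big\{\frac N4,\ \frac{J\sqrt d}{48\varepsilon}\Big\}.$$
In the market model, $J\ge\min\{K,N/4\}$, which proves part 1. In the valuation model, $J\sqrt d\ge\sqrt{KJ/2}$ and $J\ge\min\{K,N/(4b)\}$, which proves part 2. ∎
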